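# Transformers Learn the Optimal Chain of Thought for Linear Regression from Final Answers Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-layer transformer can learn multi-step gradient descent (GD) by imitating a Chain of Thought (CoT) written by a GD teacher. We show that the teacher is unnecessary, and that training without it finds an optimal algorithm. Consider in-context weight prediction with $n=\alpha d$ Gaussian examples in dimension $d$, where $\alpha\ge1$. We train a one-layer linear transformer with one positional gate per reasoning step, from random initialization, with the true weight vector as the only label. Two stages of gradient descent reach, in polynomial time, the $k$-step error
$$(1+o(1))\,\frac{d}{1+\alpha+\cdots+\alpha^k}.$$
Both $k$ and $\alpha$ may grow polynomially with $d$, and the CoT stage needs one training prompt. The objective has many saddle points, but the gates repel each other during training, and separated gates satisfy a gradient inequality with polynomial constants. A matching lower bound certifies the learned algorithm. Down to relative error $d^{-\Omega(1)}$, no one-layer transformer whose attention returns $d^{2-\Omega(1)}$ bits per step improves even the leading constant, whatever its attention rule and feed-forward network. The convergence theorem also covers arbitrary well-conditioned prompt distributions after a small random rescaling, and deep linear transformers.

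## 1 Introduction

Chain of Thought lets a language model spend several generation steps on a problem before answering [17, 27]. A model can acquire this ability by imitating worked solutions, or by being scored only on its final answer. Imitation transfers an algorithm that someone already has. Training on final answers could discover a better one, but it requires optimizing through the model's own reasoning.

Huang, Wang and Lee [14] analyzed imitation on in-context weight prediction for linear regression. They proved that one linear attention layer without CoT can do no better than one GD step. They also proved that gradient flow on teacher-written GD iterates produces multi-step GD, when $n=\Theta(d\log^5d)$ and the chain has $\Theta(\log d)$ steps. This leaves two basic questions. Can training discover a multi-step algorithm when no intermediate step is ever shown? And is the result the best use a transformer can make of its reasoning steps?

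We answer both questions positively on this task. Write $\alpha=n/d$ and $\tau_k=1+\alpha+\dots+\alpha^k$. Our contributions are the following.

- **Convergence without a teacher.** Gradient descent on final-answer losses reaches error $(1+o(1))d/\tau_k$ in polynomial time and with finitely many samples (Theorem 4.1). The result includes the ill-conditioned case $n=d$. Its core is a global convergence theorem for training through $k$ unrolled steps (Theorem 4.2), which applies to general spectra.
- **Optimality of the learned algorithm.** The same value is a lower bound for all one-layer transformers of subquadratic width, over a polynomial range of accuracies (Theorem 3.1). For $n=d$, the trained model has error $(1+o(1))d/(k+1)$, whereas every fixed-step GD teacher has error $\Omega(d/\sqrt k)$.

**Outline.** Section 2 defines the task, the models and the training procedure. Section 3 determines the best possible error. Section 4 shows that training attains it. Full proofs are in Appendices B–D.

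### 1.1 Related works

**Training dynamics of transformers.** One GD step is optimal for one linear attention layer [1, 16] and is found by gradient flow [29]. Ahn et al. [1] describe critical points of deep linear transformers. Gatmiry et al. [12] prove convergence for looped transformers with long prompts.

**Chain of Thought.** The closest work is by Cai and Cao [3]. They train first on a GD teacher and then supervise every step with the true weights, and they show that the model approximates the heavy-ball method. Their theorem concerns population gradient flow with $\Theta((\log d)^{1/4})$ steps and $10d\le n=O(d)$. Ours uses no teacher, supervises only the last step, and allows polynomially many steps and $n=d$. Their second stage trains more parameters jointly than ours. Our first stage, one-step training from a random initial guess, was used by Takanami and Pehlevan [25].

**Polynomial methods and learned step sizes.** Chebyshev step sizes go back at least to Young [28]. Pedregosa and Scieur [19] found the optimal polynomial for the Marchenko–Pastur law, so the algorithm that our model learns is known. Takabe and Wadayama [24] observed that learned step sizes resemble Chebyshev steps. Wang et al. [26] introduced the logarithmic objective that we use and analyzed it for one shared step size. To our knowledge, Theorem 4.2 is the first polynomial-time global guarantee for learning all $k$ step sizes by gradient descent.

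**Lower bounds.** Celentano, Montanari and Wu [5] showed that Bayes approximate message passing is optimal among general first-order methods, for a fixed number of steps in the proportional limit. Its state evolution on our task is $\tau_{t+1}=1+\alpha\tau_t$. Memory lower bounds are known for regression with fresh samples [18, 22]. We take the reduction from attention to communication from [20, 21].

## 2 Preliminaries

**Notation.** For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$ and those in $O(\cdot)$ are universal. The space of real polynomials of degree at most $k$ is $\mathcal P_k$. Information is measured in nats.

### 2.1 In-Context Weight Prediction

As in [14], the vectors $w^*,x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ and $y_i=x_i^\top w^*$. The model reads the pairs $(x_i,y_i)$ and outputs $\hat w$. Its evaluation loss is $\mathcal L^{\rm Eval}=\mathbb E\|\hat w-w^*\|^2$. We assume $n\ge d$ and write
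$$X=[x_1,\dots,x_n],\qquad S=\frac1nXX^\top,\qquad \rho=\frac{n+d+1}{n}\in(1,3].$$

### 2.2 Self-attention Layer

**The trained model.** We use the reduced linear attention layer of [14], with value block $V$ and key-query block $W$ in $\mathbb R^{d\times d}$, shared across steps. We add a scalar gate $\eta_t$ on the attention output at reasoning position $t$. Equivalently, the gate is a learned linear function of a one-hot positional encoding. The generated tokens are
$$\hat w_t=\hat w_{t-1}-\eta_tV\cdot\frac1n\sum_{i=1}^nx_i\big(x_i^\top W\hat w_{t-1}-y_i\big),\qquad t=1,\dots,k.\tag{1}$$
At inference $\hat w_0=0$ and the answer is $\hat w_k$. Thus $k=1$ means no CoT.

**The comparison class.** We compare the trained model with a much larger class.

**Definition 2.1.** A *$k$-step one-layer model of width $s$ bits* computes, for $t=1,\dots,k$,
$$a_t=\psi_{t,1}(x_1,y_1;a_{<t})\oplus\cdots\oplus\psi_{t,n}(x_n,y_n;a_{<t})\in\{0,1\}^s$$
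and outputs a function of $(a_1,\dots,a_k)$. The operation $\oplus$ is associative. All maps are arbitrary measurable maps and may depend on an independent random seed.

This covers linear or softmax attention with $H$ heads of value dimension $D$, when the summands of numerators and normalizers are $p$-bit fixed-point numbers. In that case $s=H(D+1)(p+\lceil\log_2n\rceil)$. Embeddings, positional encodings and feed-forward networks are unrestricted. So is attention to earlier CoT tokens, because those tokens are functions of $a_{<t}$.

### 2.3 Chain-of-Thought Training from Final Answers

Training has two stages, and $w^*$ is the only label in both.

1. **Without CoT.** Use one step with gate $1$ and an independent guess $\hat w_0\sim\mathcal N(0,I)$. Train $V$ and $W$ jointly by minibatch SGD on $\|\hat w_1-w^*\|^2$.
2. **With CoT.** Fix $V,W$, set $\hat w_0=0$ and draw one new prompt. Train the gates by gradient descent on $\log\|\hat w_k-w^*\|$, differentiating through the model's own $k$ steps.

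## 3 Expressiveness Limit of Chain of Thought

### 3.1 One-layer Transformers Cannot Beat $d/\tau_k$

**Theorem 3.1 (Lower bound with CoT).** *Let $n\ge d$, $s\ge d$ and $k\ge1$. Every $k$-step one-layer model of width $s$ bits satisfies*
$$\mathcal L^{\rm Eval}\ge\Big(1-\frac{Ck\sqrt{\tau_ks}}{d}\Big)\frac{d}{\tau_k}.$$

The proof splits the prompt among several players. A reference protocol lets each player announce the projection of $w^*$ onto the span of its own examples and all earlier announcements. Rotational symmetry determines the error of this protocol. A sharp inequality from convex geometry then shows that the model's messages add almost no information to the reference messages. Details are in Appendix B.1.

### 3.2 Gated Linear Attention Attains the Limit

**Theorem 3.2 (Construction).** *Let $d$ be large, $n\ge d$ and $k^8\le cd$.*

*(a) With $V=I/\rho$, $W=I$ and*
$$\eta_t=\frac{n+d+1}{n+d-2\sqrt{nd}\cos\frac{t\pi}{k+1}},$$
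*the model (1) has $\mathcal L^{\rm Eval}=(1+O(k^4/\sqrt d))\,d/\tau_k$.*

*(b) If $n=d$, then $k$ steps of GD with any fixed step size have $\mathcal L^{\rm Eval}\ge cd/\sqrt k$.*

*(c) Any model (1) with weights of norm $n^{O(1)}$, even with different matrices at each step, can be implemented with width $s=O(dk\log n)$. This increases $\sqrt{\mathcal L^{\rm Eval}}$ by at most $n^{-k}$.*

The two theorems match whenever $k^3\tau_k\log n=o(d)$. They also settle the chain length in the regime $\alpha=\Theta(\log^5d)$ of [14]. A model can ignore extra steps, so with $s\le d^{2-\Omega(1)}$, reaching inverse-polynomial loss takes $\Theta(\log d/\log\log d)$ steps.

## 4 Gradient Dynamics over Final Answers

### 4.1 Main Results

**Assumption 4.1 (Initialization).** The entries of $V$ and $W$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma\le(d\tau_k)^{-C}$. The gates for the second stage are independent and uniform on $[0,1]$.

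**Theorem 4.1 (Global convergence).** *Let $d$ be large, $n\ge d$ and $k\alpha\le d^{1/40}$. Under Assumption 4.1, with suitable step sizes, run the first stage with $\mathrm{poly}(d\tau_k)$ steps and prompts. Run the second stage for $\mathrm{poly}(k,\alpha)\log d$ steps on one prompt. With probability $1-O(d^{-1/4})$, the trained transformer satisfies*
$$\mathcal L^{\rm Eval}\le\big(1+O(d^{-1/4})\big)\frac{d}{\tau_k}.$$
*By Theorem 3.1, this is at most $1+o(1)$ times the loss of every $k$-step one-layer model of width $s\ge d$ with $k^2\tau_ks=o(d^2)$.*

Since $1/\tau_k$ is the final relative error, the total cost is polynomial in the dimension and the inverse error.

The main difficulty is the second stage. If $V$ is a multiple of the identity and $W=I$, then
$$w^*-\hat w_k=p_\eta(VS)w^*,\qquad p_\eta(\lambda)=\prod_{t=1}^k(1-\eta_t\lambda).$$
The loss is then proportional to $\int p_\eta^2\,d\mu$ for a spectral measure $\mu$. We analyze this problem for general $\mu$. For polynomials, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.

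**Definition 4.1.** A probability measure $\mu$ on $[0,2]$ is *$(k,B)$-spread*, where $B\ge1$, if $\|r\|\le B\|(\lambda-a)r\|$ for all $a\in\mathbb R$ and $r\in\mathcal P_{k-1}$.

The condition says that reweighting by a squared polynomial cannot concentrate $\mu$ near one point. The Marchenko–Pastur law of our task satisfies it with $B=3k^2\sqrt\alpha$ (Lemma D.1).

**Theorem 4.2 (Convergence of the gates).** *Let $\mu$ be $(k,B)$-spread. Let $\langle\cdot,\cdot\rangle'$ be a symmetric bilinear form on $\mathcal P_k$ such that*
$$|\langle f,h\rangle'-\langle f,h\rangle|\le\xi\|f\|\|h\|,\qquad \xi\le2^{-17}/(kB^4).$$
*Let $\delta,\epsilon\in(0,1)$, and start from any $\eta\in[-1,1]^k$ whose coordinates are at least $\delta$ apart. Run gradient descent on $F(\eta)=\frac12\log\langle p_\eta,p_\eta\rangle'$ with step sizes at most $2^{-9}/(kB^2)$. Once the step sizes sum to*
$$Ck^2B^6\Big(k\log(2B)+\log\frac1{\delta\epsilon}\Big),$$
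*we have $\langle p_\eta,p_\eta\rangle'\le(1+\epsilon)\min\{\langle p,p\rangle':p\in\mathcal P_k,\ p(0)=1\}$.*

The minimum ranges over all polynomial methods. These include heavy-ball, Nesterov and Chebyshev iteration with any prompt-independent coefficients.

The logarithm only rescales the steps. Constant-step descent on the squared loss itself is therefore also covered, with the iteration count multiplied by the ratio of initial to optimal loss.

### 4.2 Proof Ideas

Write $p=p_\eta$, $p_i=-\partial_{\eta_i}p$, and $p_{ij}=\partial_{\eta_i}\partial_{\eta_j}p$ for $i\ne j$. The product form of $p$ gives two identities:
$$p_i-p_j=(\eta_i-\eta_j)\,p_{ij},\qquad p\,p_{ij}=p_i\,p_j.\tag{2}$$
When $\xi=0$, the descent direction $g=-\nabla F$ therefore satisfies
$$g_i-g_j=(\eta_i-\eta_j)\frac{\langle p_i,p_j\rangle}{\|p\|^2}.\tag{3}$$
We use this equation twice.

**Phase 1: the gates separate.** If two gates are close, then $p_i\approx p_j$, so their inner product is positive. By (3), their gap grows geometrically. Any critical point with two equal gates is thus a strict saddle. After a short time all gaps are of order at least $1/B$, and they stay so.

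**Phase 2: global convergence.** If the gates are separated and the gradient is small, (3) forces $p_1,\dots,p_k$ to be nearly orthogonal. This is an approximate form of the classical orthogonality of Lagrange polynomials at Gauss nodes. The $p_i$ then form a well-conditioned basis of the polynomials vanishing at zero. A small gradient therefore implies near-optimality among all polynomials, not just among nearby gates.

**Finite samples and learned matrices.** The first stage brings $(V,W)$ close to $(I/\rho,I)$. The final error is linear in $p_\eta$ even for inexact matrices. Both the loss on one prompt and the population loss are then quadratic forms close to the Marchenko–Pastur form (Lemma D.2). The parameter $\xi$ absorbs these errors.

### 4.3 General Prompt Distributions

Spreadness is preserved under mixtures. A slight uncertainty in the scale of the inputs is therefore enough for any well-conditioned distribution.

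**Corollary 4.1.** *Let $(X,w^*)$ have any law with $0<\mathbb E\|w^*\|^2<\infty$ and with the spectrum of $S$ in $[1/\kappa,1]$. Multiply the examples in each prompt by $\sqrt{1+\theta U}$, where $0<\theta\le1$ and $U$ is independent and uniform on $[0,1]$. Take $V=W=I$, and start from gates in $[-1,1]$ that are $\delta$ apart. In $\mathrm{poly}(k,\kappa,1/\theta)\log\frac2{\delta\epsilon}$ steps, gradient descent on the logarithm of the population loss comes within a factor $1+\epsilon$ of the best degree-$k$ polynomial method for the rescaled distribution.*

### 4.4 Improvement for Deep Linear Transformers

The depth-$k$ linear transformer of [1] runs GD with a separate preconditioner $A_t$ in each layer. The looped model of [12] ties these matrices. On our data the loss is $\mathcal L(A)=\mathbb E\|(I-A_kS)\cdots(I-A_1S)\|_F^2$.

**Corollary 4.2.** *Let $d$ be large and $k\alpha\le d^{1/40}$. Start from $A_t=\eta_tI/\rho$, with $\eta_t\in[-1,1]$ at least $\delta$ apart. Gradient descent on $\log\mathcal L$ over all entries of all layers reaches loss $(1+o(1))d/\tau_k$ in $\mathrm{poly}(k,\alpha)\log(d/\delta)$ steps. If $k^3\tau_k\log n=o(d)$, this is within a factor $1+o(1)$ of the minimum over all matrices of norm $n^{O(1)}$.*

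## 5 Conclusion

For in-context linear regression, final answers suffice to train a reasoning algorithm that is optimal among one-layer transformers, including the leading constant of its error. The optimization succeeds because reasoning steps that start out alike are pushed apart.

Two questions remain. Does the same conclusion hold when all matrices and gates are trained together from random initialization? And does a similar repulsion explain final-answer training on nonlinear tasks?

## A Discussion and limitation

**Architecture and training.** The gates are an addition to the model of [14]. The matrices start small, are learned without CoT, and stay fixed while the gates are trained. Corollary 4.2 trains all matrices, but from scalar initial values. Labels are noiseless, and we have not optimized the polynomial exponents.

**Scope of the lower bound.** Theorem 3.1 is informative only when $k^2\tau_ks\ll d^2$. Some width restriction is necessary, since one attention step of width $\tilde O(d^2)$ can return the normal equations. The theorem does not cover several layers of self-attention among prompt tokens, which can run Newton-type iterations [9, 11].

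## B Proofs of theorems in Section 3

### B.1 Proof of Theorem 3.1

Write $w=w^*$. Suppose that $P\ge2$ players each hold $m>k$ examples, and let $Z_j$ be the data of player $j$. In round $t\le k$, each player $j$ broadcasts an $s$-bit message $M_j^t$. It is a function of $Z_j$ and of the transcript $\Pi^{t-1}$ of the earlier rounds.

**Proposition B.1.** *Suppose $d'=d-m-Pk-2>0$. Put $\beta=(P-1)m/d'$ and $\Gamma=\sum_{t=0}^{k-1}\beta^t$. Every function $\hat w$ of $\Pi^k$ satisfies*
$$\mathbb E\|\hat w-w\|^2\ge(d-2)\,\frac{1-4Pks\Gamma/d'^2}{1+Pm\Gamma/d'}.$$

*Proof of Theorem 3.1, given the proposition.* Fix the random seed. Put $\varepsilon=k\sqrt{\tau_ks}/d$. We may assume that $\varepsilon$ is below a small constant. Take $m=\lfloor\sqrt{\tau_ks}\rfloor$ and $P=\lceil n/m\rceil$.

Give the players consecutive blocks of the prompt, padding the last block with unused examples. Each player broadcasts the $\oplus$-sum over its block. By associativity this simulates the model.

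Since $s\ge d$ and $\tau_k\ge\alpha k$, we have $\alpha k^3/d\le\varepsilon^2$. Hence $k<m<d$, and
$$P\le4\alpha k/\varepsilon,\qquad km/d\le\varepsilon,\qquad Pk^2/d\le4\varepsilon.$$
So $d'=d(1-O(\varepsilon/k))$ and $\beta\le n/d'=\alpha(1+O(\varepsilon/k))$. It follows that $\Gamma\le(1+O(\varepsilon))\tau_{k-1}$. Using $Pm\le n+m$ and $1+\alpha\tau_{k-1}=\tau_k$, we obtain
$$1+\frac{Pm\Gamma}{d'}\le(1+O(\varepsilon))\tau_k,\qquad \frac{Pks\Gamma}{d'^2}=O\Big(\frac{k^2s\tau_k}{\varepsilon d^2}\Big)=O(\varepsilon).\qquad\square$$

#### B.1.1 The reference protocol

Let $\mathcal R_j$ be the span of player $j$'s inputs. Put $\mathcal V_0=\{0\}$ and define
$$g_j^t=\mathrm{Proj}_{\mathcal V_{t-1}+\mathcal R_j}w,\qquad \mathcal V_t=\mathcal V_{t-1}+\mathrm{span}(g_1^t,\dots,g_P^t).$$
Let $G^t$ consist of $\|w\|$ and all $g_i^\ell$ with $\ell\le t$. Let $H_j^t=(G^{t-1},g_j^t)$. Because $\langle w,g_i^\ell\rangle=\|g_i^\ell\|^2$, the vector $g_j^t$ is a function of $(Z_j,G^{t-1})$. For the same reason, $G^t$ determines $\mathrm{Proj}_{\mathcal V_t}w$.

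Call a list of variables *admissible* if each entry is either a function of $w$, or a function of earlier entries and one player's data. We use three facts.

**(F1)** Given $w$ and an admissible list, the $Z_j$ are independent. This holds for the empty list, and conditioning on a new entry changes at most one factor of the product law.

**(F2)** Let $Y$ be admissible. Let the finite-valued variable $M$ depend only on $Y$ and the data of some players. Let $Y'$ depend only on $Y$ and the data of the other players. Then
$$I(w;M\mid Y,Y')\le I(w;M\mid Y).$$
Indeed, conditioning on $Y'$ cannot increase the entropy of $M$ given $Y$. By (F1), it does not change the entropy of $M$ given $(w,Y)$.

**(F3)** The orthogonal group acts on $\omega=(w,x_1,x_2,\dots)$ and preserves its law. If $H$ is an equivariant statistic, then the law of $\omega$ given $H$ is invariant under the stabilizer of $H$. To see this, draw $O$ from Haar measure on that stabilizer. Both $O\omega$ and $\omega$ have rotation-invariant laws, and they lie on the same orbit, so their laws agree. They also have the same value of $H$.

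For a subspace $\mathcal B$, put $\phi(\mathcal B)=\mathrm{dist}(w,\mathcal B)^{-2}$. Define
$$b_t=\phi(\mathcal V_t),\qquad a_j^t=\phi(\mathcal V_{t-1}+\mathcal R_j)=\phi(\mathcal V_{t-1}+\mathrm{span}\,g_j^t),$$
$$\mathcal E_j^t=(\mathcal V_{t-1}+\mathrm{span}\,g_j^t)^\perp,\qquad \mathcal U_j^t=(\mathcal V_{t-1}+\mathcal R_j)^\perp\subset\mathcal E_j^t.$$

**Lemma B.2.** *Almost surely, for $1\le t\le k$, we have $\dim\mathcal V_t=Pt$ and*
$$\dim\mathcal E_j^t=N_t:=d-P(t-1)-1,\qquad \dim\mathcal U_j^t=K_t:=d-m-(P-1)(t-1).$$
*Moreover, $\mathbb Eb_k\le(1+Pm\Gamma/d')/(d-2)$.*

*Proof.* For $w\notin\mathcal B$, the vector $z(\mathcal B)=\phi(\mathcal B)(w-\mathrm{Proj}_{\mathcal B}w)$ is the shortest $z\perp\mathcal B$ with $\langle z,w\rangle=1$. Its squared norm is $\phi(\mathcal B)$. By Pythagoras, for $\mathcal B\subset\mathcal B'$,
$$\phi(\mathcal B')-\phi(\mathcal B)=\min\{\|\zeta\|^2:\ \zeta\perp\mathcal B,\ \zeta\perp w,\ z(\mathcal B)+\zeta\perp\mathcal B'\}.\tag{4}$$
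We also use an inverse moment of the Beta distribution. If $Q$ projects onto a uniform $K$-dimensional subspace of $\mathbb R^N$, with $K>2$, and $e$ is a unit vector, then
$$\mathbb E\|Qe\|^{-2}=\frac{N-2}{K-2}.\tag{5}$$

We show by induction on $t$ that $\mathcal V_{t-1}$ and $\mathcal U_j^t$ have the stated dimensions and that $b_{t-1}<a_j^t<\infty$. The strict inequality gives the dimension of $\mathcal E_j^t$. The claims are clear for $t=1$. Put $\nu_t=\mathbb E(a_j^t-b_{t-1})$, which does not depend on $j$. We have $\mathbb Eb_0=1/(d-2)$, and (5) gives $\nu_1=m\,\mathbb Eb_0/(K_1-2)$.

*Combining the announcements.* Condition on $(w,G^{t-1})$ and apply (4) with $\mathcal B=\mathcal V_{t-1}$. The vector $\zeta$ ranges over a space of dimension $N_t$. Orthogonality to $g_j^t$ is one equation $\langle\zeta,u_j\rangle=h_j$, where $\|u_j\|=1$ and $h_j=(a_j^t-b_{t-1})^{1/2}>0$.

By (F1) and (F3), the $u_j$ are independent, uniform, and independent of $h$. Their Gram matrix $\Sigma$ is therefore invertible almost surely. Hence $\dim\mathcal V_t=Pt$ and $b_t-b_{t-1}=h^\top\Sigma^{-1}h$. Also $b_t>a_j^t$, because $h_ju_j$ almost surely violates the other equations.

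The off-diagonal entries of $\Sigma^{-1}$ have mean zero by sign symmetry. A diagonal entry is the inverse squared distance of one $u_j$ from the span of the others. So (5) gives
$$\mathbb E(b_t-b_{t-1})=P\theta_t\nu_t,\qquad \theta_t=1+\frac{P-1}{d-Pt-2}.\tag{6}$$

*The next announcement.* Let $t<k$ and condition on $(w,G^t)$. Put $\mathcal E'=\mathcal E_j^t\cap w^\perp$ and $\mathcal U'=\mathcal U_j^t\cap w^\perp$. By (F3), given $(w,H_j^t)$, the space $\mathcal U'$ is a uniform $(K_t-1)$-dimensional subspace of the $(N_t-1)$-dimensional space $\mathcal E'$. By (F1), this remains true given the other announcements.

Apply (4) to $\mathcal V_{t-1}+\mathrm{span}\,g_j^t\subset\mathcal V_t$. The other announcements impose equations $D^\top\zeta=\tilde h$ on $\zeta\in\mathcal E'$. Here $D$ has $P-1$ orthonormal columns in $\mathcal E'$, and $\|\tilde h\|^2=b_t-a_j^t$.

For the pair $\mathcal V_{t-1}+\mathcal R_j\subset\mathcal V_t+\mathcal R_j$, the vector $z$ and the equations are the same, but $\zeta$ is restricted to $\mathcal U'$. Writing $Q$ for the projection onto $\mathcal U'$, we get
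$$a_j^{t+1}-a_j^t=\tilde h^\top(D^\top QD)^{-1}\tilde h.$$
The matrix $QD$ has full column rank almost surely. This gives the dimension of $\mathcal U_j^{t+1}$ and shows that $a_j^{t+1}$ is finite. Since $N_t-K_t=m-t>0$, the unrestricted minimizer $D\tilde h$ almost surely lies outside $\mathcal U'$. Thus $a_j^{t+1}>b_t$, which closes the induction.

By rotation invariance, $\mathbb E(D^\top QD)^{-1}$ is a multiple of the identity. The first diagonal entry of $(D^\top QD)^{-1}$ is the inverse squared length of the projection of $D_1$ onto $\mathcal U'\cap\{D_2,\dots,D_{P-1}\}^\perp$. This subspace is uniform of dimension $K_t-P+1=K_{t+1}$ in a space of dimension $N_t-P+1$. By (5), the multiple is $1+(m-t)/(K_{t+1}-2)$. Together with (6),
$$\nu_{t+1}=\frac{m-t}{K_{t+1}-2}\,\mathbb E(b_t-a_j^t)=\frac{(m-t)(P\theta_t-1)}{K_{t+1}-2}\,\nu_t.$$

For $t\le k$ we have
$$K_t-2\ge d'+P,\qquad \theta_t\le1+P/d',\qquad P\theta_t-1\le(P-1)(1+P/d').$$
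Therefore $\nu_{t+1}\le\beta\nu_t$ and $\theta_t\nu_1\le m\,\mathbb Eb_0/d'$. Summing (6) proves the bound. $\square$

#### B.1.2 An information inequality for random subspaces

We use the Busemann–Straus–Grinberg inequality [2, 13], in its form for bounded Borel sets [6, 10]. Let $L\subset\mathbb R^N$ be such a set, and let $\mathcal U$ be a uniform $K$-dimensional subspace with $1\le K<N$. With $\omega_j$ the volume of the unit ball in $\mathbb R^j$,
$$\mathbb E\Big(\frac{\mathrm{vol}_K(L\cap\mathcal U)}{\omega_K}\Big)^N\le\Big(\frac{\mathrm{vol}_N(L)}{\omega_N}\Big)^K.$$
Let $f\ge0$ be a bounded Borel function on the unit sphere. Write $Tf(\mathcal U)$ for its average over the unit sphere of $\mathcal U$. Applying the inequality to the star-shaped set with radial function $f^{1/K}$ gives
$$\mathbb E\,(Tf(\mathcal U))^N\le(\mathbb Ef^{N/K})^K.\tag{7}$$
The next lemma is the entropy dual of (7), in the spirit of [4].

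**Lemma B.3.** *Let $\mathcal U$ be a function of $Z$, uniformly distributed among the $K$-dimensional subspaces of $\mathbb R^N$. Given $Z$, let $v$ be uniform on the unit sphere of $\mathcal U$. For every finite-valued $\Lambda$,*
$$(K-1)\big[I(v;\Lambda)-I(v;\Lambda\mid Z)\big]\le(N-K)\,I(v;\Lambda\mid Z)+I(Z;\Lambda\mid v).$$

*Proof.* Put $f_\pi(v)=\big(\Pr(\Lambda=\pi\mid v)/\Pr(\Lambda=\pi)\big)^{K/N}$. By (7), $\mathbb E(Tf_\pi(\mathcal U))^N\le1$ for every $\pi$. We have
$$\frac KN\,I(v;\Lambda)=\mathbb E\log\frac{f_\Lambda(v)}{Tf_\Lambda(\mathcal U)}+\frac1N\,\mathbb E\log(Tf_\Lambda(\mathcal U))^N.$$
The first ratio has mean at most one under the law that makes $v$ and $\Lambda$ independent given $Z$. The argument of the second logarithm has mean at most one under the law that makes $Z$ and $\Lambda$ independent. Gibbs' variational inequality therefore bounds the right side by $I(v;\Lambda\mid Z)+I(Z;\Lambda)/N$. Substitute $I(Z;\Lambda)=I(v;\Lambda)+I(Z;\Lambda\mid v)-I(v;\Lambda\mid Z)$ and rearrange. $\square$

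#### B.1.3 The actual messages add little information

**Lemma B.4.** $I(w;\Pi^k\mid G^k)\le Pks\Gamma/d'$.

*Proof.* Define $\delta_j^0=0$ and
$$\delta_j^t=\sum_{\ell\le t}I(w;M_j^\ell\mid\Pi^{\ell-1},H_j^t).$$
The chain rule and (F2) give $I(w;\Pi^k\mid G^k)\le\sum_j\delta_j^k$.

Fix $j$ and $t$. Put $H=H_j^t$, $\Lambda=(\Pi^{t-1},M_j^t)$ and $J=I(w;\Lambda\mid H,Z_j)$. List the message of player $j$ first in each round. The chain rule gives
$$I(w;\Lambda\mid H)=\delta_j^t+\sum_{\ell<t}I(w;M_{-j}^\ell\mid\Pi^{\ell-1},M_j^\ell,H),$$
$$J=\sum_{\ell<t}I(w;M_{-j}^\ell\mid\Pi^{\ell-1},M_j^\ell,H,Z_j).$$
We draw three conclusions.

- Comparing the two sums term by term with (F2) gives $\delta_j^t\le I(w;\Lambda\mid H)-J$.
- Expand $J$ further over the players $i\ne j$. In the term for $M_i^\ell$, everything conditioned on is a function of $(\Pi^{\ell-1},H_i^{t-1})$ and the data of players other than $i$. So (F2) gives $J\le\sum_{i\ne j}\delta_i^{t-1}$.
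- By (F1), only the messages of player $j$ contribute to the chain rule for $I(Z_j;\Lambda\mid w,H)$. This quantity is therefore at most $ks$.

Given $H$, the vector $w$ is equivalent to $v=(w-g_j^t)/\|w-g_j^t\|$, because the norm is known. By (F3), $\mathcal U_j^t$ is uniform in $\mathcal E_j^t$ given $H$. Also by (F3), $v$ is uniform on the sphere of $\mathcal U_j^t$ given $(H,Z_j)$.

Apply Lemma B.3 conditionally on $H$ and average. Since $N_t-K_t\le m$ and $K_t-1\ge d'$,
$$\delta_j^t\le\frac m{d'}\sum_{i\ne j}\delta_i^{t-1}+\frac{ks}{d'}.$$
Summing over $j$ gives $\sum_j\delta_j^t\le\beta\sum_j\delta_j^{t-1}+Pks/d'$. Iterating proves the claim. $\square$

*Proof of Proposition B.1.* By (F3), given $G^k$, the unknown part of $w$ is $b_k^{-1/2}u$. Here $u$ is uniform on the unit sphere of a space of dimension $N=d-Pk\ge d'$. Let $\iota$ be the mutual information of $u$ and $\Pi^k$ given the value of $G^k$.

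We have $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2N)}$. Gibbs' inequality then shows that the posterior mean of $u$ has expected squared norm at most $2\iota/N$. So the conditional error is at least $Y/b_k$, where $Y=(1-2\iota/d')_+\in[0,1]$. By Cauchy–Schwarz,
$$\mathbb E\frac Y{b_k}\ge\frac{(\mathbb E\sqrt Y)^2}{\mathbb Eb_k}\ge\frac{(\mathbb EY)^2}{\mathbb Eb_k}\ge\frac{1-4\mathbb E\iota/d'}{\mathbb Eb_k}.$$
Lemmas B.2 and B.4 finish the proof, the claim being trivial when its numerator is negative. $\square$

### B.2 Proof of Theorem 3.2

Let $\mu$ be the measure defined in Appendix D. By Lemma D.2, for $V=I/\rho$, $W=I$ and any gates,
$$\mathcal L^{\rm Eval}=(1+O(k^4/\sqrt d))\,d\,\|p_\eta\|^2.$$

(a) The stated gates are the reciprocals of the roots of $q_k(x(\lambda))$. So $p_\eta$ is the minimizer in Lemma D.1, and $\|p_\eta\|^2=1/\tau_k$.

(b) Here $p(\lambda)=(1-\eta\lambda)^k$, and $\rho\lambda$ has density $\frac1{2\pi}\sqrt{(4-u)/u}$ on $[0,4]$. If $|\eta|\le2$, then $p^2\ge1/2$ on $[0,1/(8k)]$, which has mass at least $c/\sqrt k$. If $|\eta|>2$, then $p^2\ge1$ on $\{\lambda\ge1\}$, which has mass at least $c$.

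(c) Clip each attention summand at $n^{Ck}$ and round it to a multiple of $n^{-Ck}$. Project the final answer onto the ball of radius $\sqrt{nd}$. This model has width $O(dk\log n)$.

Suppose all entries of $X$ and $w^*$ are at most $\sqrt n$ in absolute value. Then the iterates and the amplification of rounding errors are bounded by $n^{O(k)}$, and the ball contains $w^*$. For large $C$, the error increases by at most $n^{-k}/2$. The complementary event has probability at most $4nd\,e^{-n/2}$. It contributes at most $n^{O(1)}e^{-n/8}\le n^{-k}/2$ to the root mean squared error. $\square$

## C Proof of Theorem 4.1

### C.1 Gradient dynamics of the gates: proof of Theorem 4.2

Spreadness forces $\mu$ to have more than $k$ support points. Hence $\|\cdot\|$ and the primed norm $\|\cdot\|'$ are norms on $\mathcal P_k$. A ratio of two squared norms changes by a factor of at most $2$ when both are primed.

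Put $M=8B$. Let $\gamma\le1/(8kM^2)$ denote the current step size, and note that $\xi\le1/(32kM^4)$.

**Step 1: smoothness.** For every real $a$ and $r\in\mathcal P_{k-1}$,
$$\|r\|\le4B\|(1-a\lambda)r\|,\qquad \|\lambda r\|\le M\|(1-a\lambda)r\|.\tag{8}$$
For $|a|\le1/4$, the first bound follows from $|1-a\lambda|\ge1/2$. For $|a|>1/4$, it follows from spreadness at $1/a$. The second bound follows because $\lambda\le2$.

The polynomial $p_i$ is obtained from $p$ by replacing the factor $1-\eta_i\lambda$ with $\lambda$. The polynomial $p_{ij}$ is obtained by replacing two factors. So (8) gives
$$\|p_i\|\le M\|p\|,\qquad \|p_{ij}\|\le M\|p_i\|.\tag{9}$$
Define
$$g_i=-\partial_iF=\frac{\langle p,p_i\rangle'}{\langle p,p\rangle'},\qquad G_{ij}=\frac{\langle p_i,p_j\rangle'}{\langle p,p\rangle'},\qquad c_{ij}=\frac{\langle p,p_{ij}\rangle'}{\langle p,p\rangle'},$$
with $c_{ii}=0$. By (9), each of $g_i^2$, $|G_{ij}|$ and $|c_{ij}|$ is at most $2M^2$.

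Since $\partial_i\partial_jF=G_{ij}+c_{ij}-2g_ig_j$, the Hessian has norm at most $8kM^2$ on all of $\mathbb R^k$. Every step therefore decreases $F$ by at least $\gamma\|g\|^2/2$.

**Step 2: the gates stay bounded.** Let $r_i=p/(1-\eta_i\lambda)$. Then $p_i=\lambda r_i$ and $\eta_ip_i=r_i-p$. If $|\eta_i|\ge2B$, spreadness gives $\|r_i\|\le\|p\|/2$, so
$$\eta_ig_i=\frac{\langle p,r_i\rangle'}{\langle p,p\rangle'}-1<0.$$
Each step moves a gate by less than $1$. Hence $|\eta_i|\le3B$ throughout training. Spreadness at zero now gives, along the trajectory,
$$\|p\|\le\|r_i\|+|\eta_i|\|p_i\|\le4B\|p_i\|\le M\|p_i\|.\tag{10}$$

**Step 3: repulsion.** The first identity in (2) gives
$$g_i-g_j=(\eta_i-\eta_j)\,c_{ij}.\tag{11}$$
So one step multiplies $\eta_i-\eta_j$ by $1+\gamma c_{ij}$, which is always at least $1/2$.

Suppose $|\eta_i-\eta_j|\le1/(2M)$. By (2), (9) and (10),
$$\langle p,p_{ij}\rangle=\langle p_i,p_j\rangle=\|p_i\|^2-(\eta_i-\eta_j)\langle p_i,p_{ij}\rangle\ge\frac{\|p_i\|^2}2\ge\frac{\|p\|^2}{2M^2}.$$
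Priming the left side changes it by at most $\xi M^2\|p\|^2$. Hence $c_{ij}\ge1/(8M^2)$, and the gap grows by a factor of at least $e^{\gamma/(16M^2)}$.

Gaps below $1/(2M)$ thus increase, and larger gaps shrink by at most half in one step. Once the step sizes sum to $16M^2\log(1/\delta)$, all gaps are at least $1/(4M)$, and they remain so.

**Step 4: a gradient inequality.** Let $p^*$ minimize $\|p\|'$ over $\{p\in\mathcal P_k:p(0)=1\}$, and put $F^*=\log\|p^*\|'$. We claim that, when all gaps are at least $1/(4M)$,
$$\|g\|^2\ge\frac{\min\{F-F^*,1\}}{2(64kM^3)^2}.\tag{12}$$
We may assume $\|g\|\le1/(64kM^3)$. By (11), $|c_{ij}|\le8M\|g\|\le1/(8kM^2)$. The second identity in (2), together with (9), gives $|G_{ij}-c_{ij}|\le4\xi M^2\le1/(8kM^2)$ for $i\ne j$. By (10), $G_{ii}\ge1/(2M^2)$. Diagonal dominance yields
$$G\succeq\frac{I}{4M^2}.$$

In particular, $p_1,\dots,p_k$ form a basis of $\{f\in\mathcal P_k:f(0)=0\}$. The orthogonal projection of $p$ onto this space, in the primed inner product, is $p-p^*$. Therefore
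$$1-e^{-2(F-F^*)}=\frac{\langle p-p^*,p-p^*\rangle'}{\langle p,p\rangle'}=g^\top G^{-1}g\le4M^2\|g\|^2.$$
The left side is at least $\frac12\min\{F-F^*,1\}$, which proves (12).

**Step 5: convergence.** After the time in Step 3, each step decreases $F-F^*$ by at least
$$\frac{c\,\gamma\min\{F-F^*,1\}}{k^2M^6}.$$
With a constant step size this implies $F\to F^*$, so $F^*=\inf F$.

Applying (8) to each factor shows that $\|p_\eta\|\ge(4B)^{-k}$ for all $\eta$. Initially $\|p_\eta\|\le3^k$. So the initial value of $F-F^*$ is $O(k\log(2B))$. A further total step size of $O\big(k^2M^6(k\log(2B)+\log(1/\epsilon))\big)$ gives $F-F^*\le\frac12\log(1+\epsilon)$. $\square$

### C.2 Training the matrices

**Lemma C.1.** *Under Assumption 4.1, the first stage with $\mathrm{poly}(d\tau_k)$ steps and prompts returns, with probability $1-O(1/d)$, matrices satisfying*
$$\|V-I/\rho\|\le(d\tau_k)^{-1/2},\qquad \|W-I\|\le(d\tau_k)^{-1/2}.\tag{13}$$

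*Proof.* The population objective is
$$f(V,W)=\mathbb E\|I-VSW\|_F^2+\mathbb E\|I-VS\|_F^2.$$

*The flow from zero.* The objective is invariant under simultaneous orthogonal conjugation. Its gradient flow from zero therefore has the form $V=vI$, $W=uI$. Put $a=1-\rho v$ and $b=1-\rho uv$. Since $\mathbb ES^2=\rho I$,
$$\dot v=2(a+ub),\qquad \dot u=2vb,\qquad \frac{d}{dt}(a^2+b^2)=-\rho(\dot v^2+\dot u^2).$$
The quadrant $u,v\ge0$ is invariant. The bound $a^2+b^2\le2$ gives $v\le3$.

The quantity $u^2-\min(v,1/\rho)^2$ cannot increase while it exceeds $1$. Its derivative is $-4va\le0$ when $v<1/\rho$, and almost everywhere else it is $4uvb<0$. Hence $u\le\sqrt2$.

It follows that $\dot v\ge2-18v$, so $v\ge1/10$ after time $1$. From then on $\dot v^2+\dot u^2\ge c(a^2+b^2)$, and so $|v-1/\rho|+|u-1|\le Ce^{-ct}$. At a time $T=O(\log(d\tau_k))$, the flow satisfies (13) with half the stated tolerance.

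*SGD follows the flow.* We have
$$\mathbb E\|VSW\|_F^2=(1+1/n)\|VW\|_F^2+\|V\|_F^2\|W\|_F^2/n.$$
On the convex set $\|V\|,\|W\|\le4$, the gradient of $f$ is therefore $O(1)$-Lipschitz and of size $O(\sqrt d)$ in Frobenius norm. On the same set, a one-prompt gradient has second moment $d^{O(1)}$.

Suppose the initial Frobenius norm, $\sqrt d$ times the step size, and every minibatch gradient error are at most $\chi$. The discrete Grönwall inequality keeps SGD within $e^{O(T)}\chi$ of the flow until time $T$. A suitable $\chi=(d\tau_k)^{-O(1)}$ keeps the iterates in the convex set and gives (13).

Assumption 4.1 provides the bound on the initial norm with probability $1-O(1/d)$. Chebyshev's inequality and a union bound over the steps provide the bound on the gradient errors, with polynomial batch size. $\square$

### C.3 Proof of the main Theorem 4.1

Condition on matrices satisfying (13). Let $\mu$, $R$ and $\zeta$ be as in Appendix D, for the prompt used in the second stage. Define
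$$\langle f,h\rangle'=\frac{R(f)^\top R(h)}{\|w^*\|^2}.$$
Up to an additive constant, the second-stage objective is $\frac12\log\langle p_\eta,p_\eta\rangle'$.

By Lemma D.2 and Markov's inequality, $\zeta\le d^{-1/4}$ except with probability $O(k^8/\sqrt d)=O(d^{-1/4})$. On this event the form satisfies the approximation hypothesis of Theorem 4.2 with $\xi=3d^{-1/4}$.

By Lemma D.1 we may take $B=3k^2\sqrt\alpha$. Then $kB^4\le81d^{9/40}$, so $\xi$ is small enough for large $d$. The initial gates are $1/d$ apart except with probability $k^2/d$.

Apply Theorem 4.2 with $\delta=\epsilon=1/d$ and the largest allowed step size. After $\mathrm{poly}(k,\alpha)\log d$ steps,
$$\|p_\eta\|^2\le(1+\epsilon)\frac{1+\xi}{1-\xi}\min_{p\in\mathcal P_k,\ p(0)=1}\|p\|^2=\frac{1+O(d^{-1/4})}{\tau_k}.$$
Now apply Lemma D.2 to an independent test prompt. It gives $\mathcal L^{\rm Eval}=(1+O(k^4/\sqrt d))\,d\,\|p_\eta\|^2$, which proves the theorem. $\square$

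### C.4 Proofs of the corollaries

*Corollary 4.1.* The loss is $\mathbb E\|w^*\|^2\int p_\eta^2\,d\mu$. Here $\mu$ is a mixture of uniform laws on intervals $[\lambda,(1+\theta)\lambda]\subset[0,2]$, each of length $\ell\ge\theta/\kappa$.

For the uniform law on such an interval, expansion in Legendre polynomials gives $\sup r^2\le k^2\|r\|^2$ for $r\in\mathcal P_{k-1}$. So at most half of $\|r\|^2$ comes from points within $\ell/(4k^2)$ of any given $a$. This law is therefore $(k,6k^2/\ell)$-spread.

The squared spreadness inequality is linear in the measure, so $\mu$ is $(k,6k^2\kappa/\theta)$-spread. Apply Theorem 4.2 with $\xi=0$. $\square$

*Corollary 4.2.* The loss is invariant under simultaneous orthogonal conjugation of the $A_t$. At scalar matrices its gradient is therefore scalar, and the iterates keep the form $A_t=\eta_tI/\rho$. A matrix step of size $\gamma d/\rho^2$ is a step of size $\gamma$ in $\eta$.

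By Lemma D.2, $\mathcal L/d$ satisfies the hypothesis of Theorem 4.2 with $\xi=O(k^4/\sqrt d)$. This proves convergence. Near-optimality follows from Theorems 3.1 and 3.2(c). $\square$

## D Supplementary Lemmas

### D.1 The reference spectral law

Define $q_{-1}=0$, $q_0=1$ and $q_{t+1}(x)=xq_t(x)-q_{t-1}(x)$. These are rescaled Chebyshev polynomials of the second kind. They satisfy $|q_t|\le t+1$ on $[-2,2]$, and the roots of $q_k$ are $2\cos\frac{t\pi}{k+1}$ for $t=1,\dots,k$.

Let $A_0$ be the infinite symmetric tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(\alpha^{-1/2},0,0,\dots)$. Its norm is at most $2$. Put
$$x(\lambda)=\frac{1+\alpha-\alpha\rho\lambda}{\sqrt\alpha}.$$
Let $\mu$ be the law of $\lambda$ under which $x(\lambda)$ has the spectral distribution of $A_0$ at $e_1$. Then $\mu$ is supported in $[0,2]$, and $\rho\lambda$ has the Marchenko–Pastur law [15] with ratio $1/\alpha$.

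The polynomials $\varphi_t=q_t-\alpha^{-1/2}q_{t-1}$ satisfy $\varphi_t(A_0)e_1=(-1)^te_{t+1}$, by induction. So the $\varphi_t(x(\lambda))$ are orthonormal in $L^2(\mu)$.

**Lemma D.1.** *The measure $\mu$ is $(k,3k^2\sqrt\alpha)$-spread. The minimum of $\|p\|^2$ over $p\in\mathcal P_k$ with $p(0)=1$ is $1/\tau_k$. It is attained at a multiple of $q_k(x(\lambda))$.*

*Proof.* Write $r=\sum_{t<k}c_t\varphi_t$ and $(x-x')r=\sum_{t\le k}f_t\varphi_t$. We may assume $x'\in[-2,2]$, since moving $x'$ to the nearest point of this interval only decreases $\|(x-x')r\|$.

For $t\ge1$ we have $f_t=c_{t-1}-x'c_t+c_{t+1}$. Solving backward gives
$$c_{t-1}=\sum_{j\ge t}q_{j-t}(x')f_j.$$
Hence $\|c\|\le(1+2+\dots+k)\|f\|\le k^2\|f\|$. Changing from $x$ to $\lambda$ multiplies the constant by $\rho\sqrt\alpha\le3\sqrt\alpha$.

At $x(0)=\alpha^{1/2}+\alpha^{-1/2}$ we have $q_t=\alpha^{-t/2}\tau_t$, and so $\varphi_t=\alpha^{t/2}$. By Cauchy–Schwarz, $|p(0)|^2\le\tau_k\|p\|^2$. Equality holds for $\sum_{t\le k}\alpha^{t/2}\varphi_t=\alpha^{k/2}q_k$. $\square$

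### D.2 Concentration over all polynomials

In (1), the vector $w^*-W\hat w_t$ is multiplied by $I-\eta_tWVS$ at each step. So when $\hat w_0=0$, we have $w^*-\hat w_k=R(p_\eta)$, where $R$ is the linear map
$$R(p)=p(0)(I-W^{-1})w^*+W^{-1}p(WVS)w^*.$$

**Lemma D.2.** *Let $d$ be large and $k^8\le d$, and let $V,W$ be fixed matrices satisfying (13). There is a random variable $\zeta$, independent of $\|w^*\|$, with $\mathbb E\zeta^2=O(k^8/d)$, such that*
$$\Big|\frac{\|R(p)\|}{\|w^*\|}-\|p\|\Big|\le\zeta\,\|p\|\qquad\text{for all }p\in\mathcal P_k.$$
*In particular, $\mathbb E\|R(p)\|^2=(1+O(k^4/\sqrt d))\,d\,\|p\|^2$ for every fixed $p$.*

*Proof.* *A stability estimate.* Let $\bar A$ be symmetric with $\|\bar A\|\le2$, and let $E$ be any matrix. Both may be random. The recurrence gives
$$q_t(\bar A+E)-q_t(\bar A)=\sum_{i<t}q_{t-1-i}(\bar A)\,E\,q_i(\bar A+E).$$
By induction, for $t\le k$ this has norm at most $(k+1)\big[(1+(k+1)\|E\|)^t-1\big]$.

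Suppose that $\|E\|$ has $L^{2k}$ norm $O(\sqrt{k/d})$. Binomial expansion and Minkowski's inequality show that the last bound, at $t=k$, has $L^2$ norm $O(k^3\sqrt{k/d})$. By Cauchy–Schwarz,
$$\sup_{\|c\|=1}\Big\|\sum_{t\le k}c_t\big(\varphi_t(\bar A+E)-\varphi_t(\bar A)\big)\Big\|\quad\text{has }L^2\text{ norm }O(k^4/\sqrt d).\tag{14}$$

*Removing the errors in $V$ and $W$.* Put
$$A=x(S/\rho)=\frac{(n+d)I-XX^\top}{\sqrt{nd}},\qquad A'=x(WVS).$$
Let $\bar A$ be $A$ with its eigenvalues clipped to $[-2,2]$. With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ lie in $[\sqrt n-\sqrt d-u,\ \sqrt n+\sqrt d+u]$ [7]. On that event,
$$\|A-\bar A\|\le\frac{4u}{\sqrt d}+\frac{u^2}{\sqrt{nd}}.$$
By (13) and $\tau_k\ge\alpha$, we also have $\|A'-A\|=O(\|S\|/\sqrt d)$.

So (14) applies to both $A-\bar A$ and $A'-\bar A$. Moreover, $\|I-W^{-1}\|=O((d\tau_k)^{-1/2})$ and $|p(0)|\le\sqrt{\tau_k}\|p\|$. It remains to prove the claim with $p(S/\rho)w^*$ in place of $R(p)$.

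*Tridiagonalization.* Condition on $w^*$. Householder bidiagonalization of a Gaussian matrix [8, 23] gives an orthonormal basis, starting with $w^*/\|w^*\|$, in which $XX^\top=T^\top T$. The matrix $T$ is upper bidiagonal, with $T_{ii}\sim\chi_{n-i+1}$ and $T_{i,i+1}\sim\chi_{d-i}$.

In this basis $A$ is tridiagonal. For $t\le k$, the vector $\varphi_t(A)e_1$ depends only on the leading $(k+1)\times(k+1)$ block of $A$.

For $i\le k+1$, we have $T_{ii}=\sqrt n+O(\sqrt k)$ and $T_{i,i+1}=\sqrt d+O(\sqrt k)$ in $L^{4k}$. So each entry of the leading block differs from the corresponding entry of $A_0$ by $O(\sqrt{k/d})$ in $L^{2k}$. The norm of the difference is at most three times the largest of $2k+1$ entries. It therefore has $L^{2k}$ norm $O(\sqrt{k/d})$ as well.

Apply (14) to the two blocks. Since $\|\sum_tc_t\varphi_t(A_0)e_1\|=\|c\|$, the claim follows. All error terms depend only on $X$ and the direction of $w^*$, so $\zeta$ is independent of $\|w^*\|$. $\square$
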